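# Optimum Load of Coded Sparse Linear Transforms with Low Row Overlap under Differentiable Nonlinear Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of $\mathbf{Ax}$, for a real matrix of density $p$, on $m$ workers of which $s\le m/2$ straggle. The usual lower bounds on the cost of coding a sparse matrix count the nonzeros of a coding matrix. We prove a lower bound for every one-round strategy with differentiable preprocessing, workers and decoder. All three may be nonlinear and tailored to the sparsity pattern, but the master stores no values of $\mathbf A$. The *load* is the number of stored reals per nonzero of $\mathbf A$. Suppose each worker returns a $1/n$ fraction of the output length, the master waits for $m-s=(1+\varepsilon)n$ workers, and decoding may fail on a fraction $\gamma\le1/2$ of the straggler sets. Put

$$L=\max\Big\{0,\ \frac{\ln\big(1/(p+\varepsilon+\gamma/n)\big)}{\ln(m/s)}\Big\}.$$

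Assume that all rows have the same weight $d\ge m$, that two rows share at most $2pd$ columns, and that the number of rows is a multiple of a constant depending on $m$. Then the optimum load is $\Theta(\min\{s+1,L+1\})$, and it is $(1+o(1))L$ when $L\to\infty$ and $L=o(s)$. The converse also bounds the arithmetic work of the workers. For fixed system parameters and large matrices, our codes use asymptotically at most two operations per stored number.

## I. Introduction

Multiplying a fixed sparse matrix by a vector is the inner loop of many solvers and learning algorithms. When the product is spread over a cluster, a few slow workers can delay the whole job. Coded computation [2]–[4] removes this delay by letting the master decode from any sufficiently large set of responses. Its price is a loss of sparsity, since a sum of sparse blocks has about as many nonzeros as all its terms together.

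Wang, Liu, Shroff and Yang [1] quantified this price. They cut $\mathbf A$ into $n$ blocks and give each worker one linear combination. They show that resisting $s$ stragglers requires each block to appear $s+1$ times, and their diagonal code attains this with recovery threshold $n$. If decoding may occasionally fail, their random codes need only $O(\log n)$ appearances for $s=O(n)$, and $O(1/(1-\alpha))$ for $s=n^\alpha$. Das et al. [5] obtain the corresponding bound for uniform encoding weights. Other constructions use finer partitions, either mixing uncoded and densely coded blocks [6] or applying rateless codes [7]. For gradient coding, [8] proves logarithmic bounds on the number of copies needed for approximate recovery.

The lower bounds in [1], [5], [8] use the fact that a block held only by stragglers is lost. A general strategy, however, need not hold blocks. Take two rows with disjoint supports $S,S'$ of size $d$ and values $\mathbf a,\mathbf a'\in\mathbb R^d$. In the manner of [9], [10], let worker $i$ store $\mathbf a+i\mathbf a'$ and return

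$$\langle \mathbf a+i\mathbf a',\ \mathbf x_S+i\mathbf x_{S'}\rangle .$$

This is a quadratic in $i$ whose constant and leading coefficients are the two desired products. So $s+3$ workers resist $s$ stragglers while storing $(s+3)d$ numbers, against $2(s+1)d$ for replication. The price is one extra response. This leads to our question.

*How much must the workers store and compute when the strategy may process the matrix nonlinearly, and how does the answer depend on the density, the recovery threshold and the failure probability?*

We answer it for differentiable one-round strategies with $s\le m/2$, under the assumptions on the pattern given in the abstract. The overlap assumption holds with high probability for a random $r\times t$ pattern with $p^2t\ge9\ln r$. The three resources enter through the single sum $p+\varepsilon+\gamma/n$, and the optimum load $W^*$ satisfies

$$L-O\big(\log(L+2)+L^2/s\big)\ \le\ W^*\ \le\ L+O\big(\log(L+2)\big).$$

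Table I lists some consequences. The first row shows that the bound of [1] holds against all our strategies in the very sparse limit. The next two show how it fails outside that limit. The last shows that the two random codes of [1] have the optimum order of load among all our strategies.

| Regime | Optimum load |
|---|---|
| $\varepsilon=\gamma=0$, $m$ fixed, $p\to0$, $d\to\infty$ | $s+1-o(1)$ |
| $\varepsilon=\gamma=0$ | $\Theta\big(1+\min\{s,\ \log(1/p)/\log(m/s)\}\big)$ |
| $p\le\varepsilon\le1$, $\gamma=0$ | $\Theta\big(1+\min\{s,\ \log(1/\varepsilon)/\log(m/s)\}\big)$ |
| $\varepsilon=0$, $p\le1/n$, $1/n\le\gamma\le1/2$ | $\Theta\big(1+\min\{s,\ \log n/\log(m/s)\}\big)$ |

*Table I. Stored numbers per nonzero, under the assumptions of Corollary 1(i).*

The main contribution is the converse. We show that a group of workers which stores few numbers behaves, up to a subspace of small dimension, as if it held a small set of whole rows. The proof combines an argument of Flanders [11] with the scaling method used for design matrices and locally correctable codes [12], [13]. It also gives the optimum order of the load for regular expander patterns of degree at least $m$, at any density.

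## II. Problem Formulation

Fix a pattern $\mathbf E\in\{0,1\}^{r\times t}$ with exactly $d\ge1$ ones in each row. Let $N=rd$ and $p=d/t$, and let $S_v\subseteq[r]$ be the support of column $v$. Write $\mathbb R^{\mathbf E}$ for the $N$-dimensional space of real matrices supported on $\mathbf E$.

There are $m$ workers and $s$ stragglers, with $1\le s\le m/2$. The master waits for $k=m-s$ workers. Each returns $r/n$ reals, where $n\le k$ and $n$ divides $r$. We write

$$\theta=s/m,\qquad \varepsilon=k/n-1,$$

so that $\varepsilon=0$ is the optimum recovery threshold. We also fix $\gamma\in[0,1/2]$. These assumptions hold throughout.

**Definition 1** *(Strategy).* Worker $i$ stores $\varphi_i(\mathbf A)\in\mathbb R^{\rho_i}$ and, on input $\mathbf x$, returns $\tilde{\mathbf y}_i=\psi_i(\varphi_i(\mathbf A),\mathbf x)\in\mathbb R^{r/n}$. There is a family $\mathcal I$ containing at least a $1-\gamma$ fraction of the $k$-subsets of $[m]$, and for each $I\in\mathcal I$ a decoder with

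$$\chi_I\big((\tilde{\mathbf y}_i)_{i\in I},\mathbf x\big)=\mathbf{Ax}.\tag{1}$$

All maps are differentiable on open domains, and (1) holds on a nonempty open set of pairs $(\mathbf A,\mathbf x)\in\mathbb R^{\mathbf E}\times\mathbb R^t$ common to all $I$. The maps may depend on $\mathbf E$ arbitrarily.

Some regularity is necessary, because one real number can otherwise hold the whole matrix in its digits. The definition covers all programs built from $+,-,\times,\div$. Our constructions satisfy (1) for every $(\mathbf A,\mathbf x)$.

**Definition 2** *(Load).* The load of a strategy is $W=\frac1N\sum_i\rho_i$. Its minimum over all strategies is $W^*$.

If each worker stores the nonzeros of one combination of $n$ blocks with disjoint supports, then $nW$ is the computation load of [1]. Section V relates $W$ to arithmetic operations in general.

A lower bound needs a hypothesis on the pattern, since rows with equal supports can be combined at no cost.

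**Definition 3** *(Spread pattern).* For $\mu>0$ and $\kappa\ge1$, the pattern is $(\mu,\kappa)$-*spread* if

$$d\,(\kappa\,\mathrm{Id}+\mu\mathbf 1\mathbf 1^T)-\mathbf E\mathbf E^T$$

is entrywise nonnegative or positive semidefinite.

We use two kinds of spread pattern.

- **Low overlap.** Any two rows share at most $2pd$ columns. Such a pattern is $(2p,1)$-spread. For independent uniform row supports, each overlap is hypergeometric with mean $pd=p^2t$. The Chernoff and union bounds then give low overlap with probability at least $1-1/r$ when $p^2t\ge9\ln r$.
- **$\kappa$-expander.** Here $r=t$, every column has weight $d$, and the second singular value of $\mathbf E$ is at most $\sqrt{\kappa d}$. Such a pattern is $(p,\kappa)$-spread. Bipartite Ramanujan graphs are $4$-expanders.

Finally, put

$$L(\mu)=\max\Big\{0,\ \frac{\ln\big(1/(\mu+\varepsilon+\gamma/n)\big)}{\ln(1/\theta)}\Big\},\qquad L=L(p).$$

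## III. Limits for Differentiable Strategies

We first state the lower bounds and then the lemmas behind them. Proofs are in the Appendix.

### A. Lower Bounds on the Load

**Theorem 1** *(Converse).* Let the pattern be $(\mu,\kappa)$-spread with $d\ge m$. Every strategy has $W\ge1$, and for every real $\ell$ with $1\le\ell\le L(\mu)$,

$$\kappa\,(W+1)\ \ge\ \ell-4\log_2\ell-\frac{8\ell^2}{s}-15 .$$

**Theorem 2** *(Very sparse limit).* Let the pattern be $(\mu,\kappa)$-spread and let $\varepsilon=\gamma=0$. For every strategy and every integer $M\ge1$,

$$(\kappa+\mu M)\Big(W+\frac md\Big)\ \ge\ (s+1)\Big(1-\frac mM\binom ms\Big).$$

In particular, $W\ge s+1-o(1)$ for low-overlap patterns when $m$ is fixed, $p\to0$ and $d\to\infty$.

### B. From Stored Numbers to Rows

Fix a strategy and a matrix $\mathbf A_0$ that occurs in the open set of Definition 1. For a set $J$ of workers, let

$$\mathcal K_J=\bigcap_{i\in J}\ker D\varphi_i(\mathbf A_0)\subseteq\mathbb R^{\mathbf E}.$$

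These are the perturbations of $\mathbf A_0$ that $J$ cannot detect to first order. The codimension of $\mathcal K_J$ is at most $\rho_J=\sum_{i\in J}\rho_i$.

Choose $\mathbf x_0$ with no zero entry, with $(\mathbf A_0,\mathbf x_0)$ in the open set, and maximizing $\dim(\mathcal K_J\mathbf x)$ over $\mathbf x\in\mathbb R^t$ for every $J$. This is possible because only finitely many proper algebraic subsets are excluded. Define

$$U_J=\mathcal K_J\mathbf x_0\subseteq\mathbb R^r,\qquad \Delta(T)=\min_{I\in\mathcal I}|I\cap T|\quad(T\subseteq[m]).$$

Thus $U_J$ consists of the changes in the output that can be hidden from $J$. Decodability limits how much these spaces have in common.

**Lemma 1.** Let $J_1,\dots,J_c$ be sets of workers, $c\ge1$, and let $T$ be the complement of their union. Then

$$\dim\bigcap_{a=1}^cU_{J_a}\le(c-1)\varepsilon r+\Delta(T)\,r/n .$$

Small storage, on the other hand, forces many dependencies modulo $U_J$.

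**Lemma 2.** Let $\mathbf f_j$ be the image of the unit vector $\mathbf e_j$ in $\mathbb R^r/U_J$. Then

$$\sum_{v=1}^t\operatorname{rank}\{\mathbf f_j:j\in S_v\}\le\rho_J+r .$$

On a spread pattern, such dependencies arise only if most of the vectors lie in one small subspace.

**Lemma 3.** Let the pattern be $(\mu,\kappa)$-spread, let $\mathbf f_1,\dots,\mathbf f_r$ be vectors in a real vector space, and let $M\ge1$ be an integer. There is a subspace $V$ with $\dim V\le r/M$ such that

$$\big|\{j:\mathbf f_j\notin V\}\big|\le\frac{\kappa+\mu M}{d}\sum_{v=1}^t\operatorname{rank}\{\mathbf f_j:j\in S_v\}.$$

Lemmas 2 and 3 give, for each $J$, a set of rows $R_J$ and a space $U_J'\supseteq U_J$ with

$$|R_J|\le(\kappa+\mu M)\frac{\rho_J+r}{d},\qquad \dim(U_J'/U_J)\le\frac rM,\qquad \mathbf e_j\in U'_J\ \text{ for all }j\notin R_J.\tag{2}$$

We may now treat $J$ as holding the rows $R_J$ and count the rows held only by stragglers. The last lemma controls the straggler sets on which decoding fails. It is a one-sided concentration inequality of Talagrand's type [16], which we prove by Marton's coupling method [17].

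**Lemma 4.** Let $0<\eta<1$, and let $T$ be a uniformly random subset of $[m]$ of a fixed size $a\le(1-\eta)s$. Then

$$\mathbb E\,\Delta(T)\le\frac{4\gamma}{\eta}\ln\frac{8e}{\gamma},$$

where the right side is read as $0$ if $\gamma=0$.

**Remark 1.** The spaces $U_J$ depend only on what is stored. Theorems 1 and 2 therefore remain true, with the same proofs, if the workers are told $I$ before they respond.

## IV. Subset Code and its Optimality

### A. Subset Code

**Definition 4** *($w$-subset code).* Let $1\le w\le s+1$, $K=\lceil k/2\rceil$ and $Q=mkK\binom mw$, and assume that $Q$ divides $r$. Cut the rows into $Q$ equal blocks. Index them by a $w$-subset of $[m]$ (the *label*), a *layer* in $[K]$, a *part* in $\mathbb Z_m$, and a copy number in $[k]$. Worker $i$ stores every block whose label contains $i$ and multiplies it by $\mathbf x$. Its response consists of *slots* of length $r/Q$, each a generic linear combination of these products.

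This code has load $w$. Call a block *lost* if its label consists of stragglers. For every straggler set, the fraction of lost blocks is exactly

$$q=\binom sw\Big/\binom mw\le\theta^w .$$

Decodability follows from the matching argument used in [1].

**Lemma 5.** Suppose a set of blocks can be distributed fractionally over the responders' slots, so that each slot receives at most one unit in total, and only from blocks that it involves. Then, for generic coefficients, the columns of these blocks in the received linear system are independent. One choice of coefficients serves all straggler sets with this property.

Split each block that is not lost evenly among the responders in its label. By symmetry each responder receives $(1-q)Q/k$ units. Responders hold no lost blocks, so $(1-q)Q/k$ slots per worker recover every block that is not lost. For $w=s+1$ nothing is lost, and this is a complete strategy.

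### B. Three Ways to Recover the Lost Blocks

Each term of $p+\varepsilon+\gamma/n$ gives a way to complete the code.

**1) Dense completion, for $q\le p$.** Give each worker $qQ/k$ further slots that involve all blocks, and store them as dense matrices. The lost blocks exactly fill the responders' new slots, so Lemma 5 applies. Each response has length $r/k$, and the load is at most

$$w+\frac{m\,q\,rt}{kN}\le w+2 .$$

Mixing uncoded and dense tasks in this way is closest to [6]. Repairing a sparse code with a little extra redundancy is the principle of Raptor codes [18].

**2) Packed completion, for $q\le\varepsilon$.** This uses packed polynomial evaluation [9], [10]. Index the rows by $(a,j)$, where $a$ is the layer and $j\in[r/K]$ is the position within it, so that the label depends only on $j$. List the entries of row $(a,j)$ in any order, with values $A_{a,j,e}$ and columns $v(a,j,e)$ for $e\in[d]$. Let $\lambda_1,\dots,\lambda_K$ be the Lagrange basis for the nodes $1,\dots,K$, and put

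$$P_j(\xi)=\sum_{e=1}^d\Big(\sum_a\lambda_a(\xi)A_{a,j,e}\Big)\Big(\sum_a\lambda_a(\xi)\,x_{v(a,j,e)}\Big).\tag{3}$$

Then $\deg P_j\le2K-2<k$, and $P_j(a)$ is entry $(a,j)$ of $\mathbf{Ax}$.

In addition to its subset blocks, worker $i$ stores the $N/K$ first factors of (3) at $\xi=K+i$. It computes $(P_j(K+i))_j$ and cuts this vector into $Q/K$ blocks. It returns $qQ/K$ combinations of them, given by a Vandermonde matrix common to all workers.

From any $k$ responses the master interpolates these combinations and evaluates them at each $a\in[K]$. Layer $a$ has exactly $qQ/K$ lost blocks. After the known blocks are subtracted, they solve a square Vandermonde system. The response length and the load satisfy

$$(1-q)\frac rk+q\frac rK\le(1+q)\frac rk\le\frac rn,\qquad W= w+\frac mK\le w+4 .$$

**3) Cyclic completion, for an integer $u\le s$ with $m\theta^u\le\gamma$ and $q\le1/(u+1)$.** Identify the workers with $\mathbb Z_m$. In addition to the subset code, store all of part $\tau$ at the workers $\tau,\dots,\tau+u-1$. This is a cyclic form of the band in [1]. Each worker returns $Q/k$ slots, each involving all blocks that it stores. The load is at most $w+u$.

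For all but a fraction $m\theta^u\le\gamma$ of the straggler sets, each of these $m$ windows contains a responder. In that case distribute the blocks in three steps.

1. Give the lost blocks of each part to a responder in its window. Each responder receives at most $uqQ/m$ units.
2. Bring responder $i$ up to exactly $uqQ/m$ units, using the same fraction of every block of part $i$ that is not lost. This is possible because $uq\le1-q$.
3. Split what remains of each block evenly among the responders in its label.

Within each part, the last step gives all responders the same amount. Every responder therefore ends with $Q/k$ units, and Lemma 5 applies.

**Example 1.** Let $m=100$, $s=20$, $n=80$ and $p=10^{-4}$. The diagonal code uses each block $21$ times. The $6$-subset code has $q\approx3.25\cdot10^{-5}$, and its dense completion has load below $6.41$ with the same recovery threshold. If instead $n=79$, the $3$-subset code has $q<1/79=\varepsilon$, and its packed completion has load $5.5$ at every density.

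### C. Optimality of the Subset Code

**Theorem 3** *(Achievability).* For every pattern with equal row weights and with $r$ divisible by $(m!)^4$,

$$W^*\le\overline W:=\min\{s+1,\ L+\log_2(L+5)+5\}.$$

This bound is met by a strategy in which all workers store equally many numbers.

Only divisibility by the relevant $Q\le m^{w+3}$ is used. Theorems 1 and 3 give our main result.

**Corollary 1** *(Optimum load).* Let $d\ge m$ and let $(m!)^4$ divide $r$.

(i) For every low-overlap pattern, $W^*=\Theta(\min\{s+1,L+1\})$ with absolute constants, and

$$L-4\log_2(L+1)-\frac{8L^2}{s}-17\ \le\ W^*\ \le\ L+\log_2(L+5)+5 .$$

In particular $W^*=(1+o(1))L$ when $L\to\infty$ and $L=o(s)$.

(ii) For every $\kappa$-expander pattern, $W^*=\Theta(\min\{s+1,L+1\})$ with constants depending only on $\kappa$.

## V. Arithmetic Cost and Decoding

Suppose now that each worker runs a straight-line program over $+,-,\times,\div$. Its inputs are $\mathbf x$, its stored numbers, and constants that do not depend on the values of $\mathbf A$. Preprocessing is free. Let $C^*$ be the minimum total number of operations that the $m$ workers need per input vector. Counting parameters to bound such a quantity is the classical method for computation with preconditioning [19, Ch. 5].

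**Theorem 4** *(Arithmetic cost).* For every pattern with equal row weights,

$$C^*\ge W^*N-mr/n .$$

If $m,n,s,\gamma,p$ are fixed and $r,t\to\infty$ with $(m!)^4$ dividing $r$, then

$$C^*\le(2\overline W+o(1))N,$$

and the master of the same strategy decodes with $O_m(r)$ operations.

For large low-overlap matrices, this determines the order of the arithmetic cost. In the range where $W^*\sim L$, it determines the cost within a factor $2+o(1)$.

**Remark 2.** The lower bound in Theorem 4 holds at all sizes. The dense and cyclic completions meet the upper bound as soon as $d/Q\to\infty$. Our bound for the packed completion needs $r$ exponential in $m$. When $\varepsilon>0$ and $p$ is polynomially small in $r$, Corollary 1 therefore determines the storage, but the arithmetic cost remains open. All results concern exact real arithmetic, and we make no claim about numerical stability.

## Appendix

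### A. Proof of Lemma 1

Choose $I\in\mathcal I$ with $|I\cap T|=\Delta(T)$. Differentiating (1) with respect to $\mathbf A$ at $(\mathbf A_0,\mathbf x_0)$ gives

$$\mathbf B\mathbf x_0=D_I\big((\Gamma_i\mathbf B)_{i\in I}\big)\qquad\text{for all }\mathbf B\in\mathbb R^{\mathbf E}.\tag{4}$$

Here $D_I:(\mathbb R^{r/n})^I\to\mathbb R^r$ is the derivative of the decoder in the responses, and $\Gamma_i$ is the derivative of response $i$. By the chain rule, $\Gamma_i$ vanishes on $\mathcal K_{\{i\}}$.

The left side of (4) takes every value in $\mathbb R^r$, since $\mathbf x_0$ has no zero entry and no row of the pattern is empty. So $D_I$ is onto, and $\dim\ker D_I=kr/n-r=\varepsilon r$.

Let $Z$ be the space of tuples $(\mathbf v_1,\dots,\mathbf v_c)$ of vectors in $(\mathbb R^{r/n})^I$ such that $\mathbf v_a$ vanishes on the workers of $I\cap J_a$ and all $D_I\mathbf v_a$ are equal. By (4), each vector of $\bigcap_aU_{J_a}$ is the common image of such a tuple. It suffices to bound $\dim Z$.

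The map

$$(\mathbf v_1,\dots,\mathbf v_c)\mapsto(\mathbf v_2-\mathbf v_1,\dots,\mathbf v_c-\mathbf v_1,\ \mathbf v_1|_{I\cap T})$$

sends $Z$ into $(\ker D_I)^{c-1}\times(\mathbb R^{r/n})^{I\cap T}$. If the image is zero, all $\mathbf v_a$ equal one vector that vanishes on $I\cap T$ and on every $I\cap J_a$. That vector is zero, so the map is injective. ∎

### B. Proof of Lemma 2

Let $\mathcal K'=\{\mathbf B\in\mathcal K_J:\mathbf B\mathbf x_0=0\}$, so that $\dim\mathcal K'\ge N-\rho_J-r$. We claim that $\mathbf B\mathbf x\in U_J$ for all $\mathbf B\in\mathcal K'$ and all $\mathbf x$.

Suppose not, and choose $\mathbf B_1,\dots,\mathbf B_c\in\mathcal K_J$ whose products with $\mathbf x_0$ form a basis of $U_J$. The vectors

$$\mathbf B_1(\mathbf x_0+\tau\mathbf x),\ \dots,\ \mathbf B_c(\mathbf x_0+\tau\mathbf x),\ \mathbf B\mathbf x$$

are independent at $\tau=0$, hence for small $\tau\ne0$. They all lie in $\mathcal K_J(\mathbf x_0+\tau\mathbf x)$, because $\mathbf B\mathbf x=\tau^{-1}\mathbf B(\mathbf x_0+\tau\mathbf x)$. This contradicts the choice of $\mathbf x_0$.

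By the claim, column $v$ of every $\mathbf B\in\mathcal K'$ lies in $U_J\cap\mathbb R^{S_v}$. Therefore

$$N-\rho_J-r\le\sum_v\dim(U_J\cap\mathbb R^{S_v})=N-\sum_v\operatorname{rank}\{\mathbf f_j:j\in S_v\}.\qquad∎$$

### C. Proof of Lemma 3

**Removing a dense subspace.** Choose $V$ to maximize $|\{j:\mathbf f_j\in V\}|-M\dim V$. Comparison with the zero subspace gives $\dim V\le r/M$. Let $R=\{j:\mathbf f_j\notin V\}$, which we may assume nonempty, and let $\bar{\mathbf f}_j$ be the image of $\mathbf f_j$ modulo $V$. By maximality,

$$|X|\le M\operatorname{rank}\{\bar{\mathbf f}_j:j\in X\}\qquad\text{for all }X\subseteq R.$$

The Rado–Horn theorem [20] states that a finite family with this property splits into $M$ linearly independent subfamilies.

**Scaling.** This step is the scaling of Barthe [14] and Forster [15], and we include its proof. Identify the span of the $\bar{\mathbf f}_j$ with $\mathbb R^c$ and extend each of the $M$ subfamilies to a basis. Call the resulting list $\mathbf g_1,\dots,\mathbf g_{Mc}$. For $\boldsymbol\tau\in\mathbb R^{Mc}$ put

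$$\boldsymbol\Sigma=\sum_le^{\tau_l}\mathbf g_l\mathbf g_l^T,\qquad F(\boldsymbol\tau)=\ln\det\boldsymbol\Sigma-\frac1M\sum_l\tau_l .$$

For each of the $M$ bases, $\ln\det\boldsymbol\Sigma$ is at least a constant plus the sum of $\tau_l$ over that basis. Averaging shows that $F$ is bounded below. For any $\delta>0$, the function $F+\delta\sqrt{1+\|\boldsymbol\tau\|^2}$ therefore has a minimizer, and there $\|\nabla F\|\le\delta$.

The vectors $\mathbf w_l=e^{\tau_l/2}\boldsymbol\Sigma^{-1/2}\mathbf g_l$ satisfy

$$\sum_l\mathbf w_l\mathbf w_l^T=\mathrm{Id},\qquad \partial F/\partial\tau_l=\|\mathbf w_l\|^2-1/M .$$

So for any $M'>M$ we can arrange that $\|\mathbf w_l\|^2\ge1/M'$ for all $l$. Normalize these vectors and keep those indexed by $R$. We obtain unit vectors $\mathbf u_j$ whose subfamilies have the same ranks as those of the $\bar{\mathbf f}_j$, and with $\sum_j\mathbf u_j\mathbf u_j^T\preceq M'\,\mathrm{Id}$. Hence

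$$\sum_{j,j'\in R}\langle\mathbf u_j,\mathbf u_{j'}\rangle^2\le M'|R| .$$

**Counting ranks.** Let $\mathbf G_v$ be the Gram matrix of $\{\mathbf u_j:j\in S_v\cap R\}$. Then $\sum_v\operatorname{tr}\mathbf G_v=d|R|$. The matrix with entries $\langle\mathbf u_j,\mathbf u_{j'}\rangle^2$ is entrywise nonnegative, and it is positive semidefinite as the Gram matrix of the $\mathbf u_j\otimes\mathbf u_j$. In either case of Definition 3, it follows that

$$\sum_v\|\mathbf G_v\|_F^2=\sum_{j,j'\in R}(\mathbf E\mathbf E^T)_{jj'}\langle\mathbf u_j,\mathbf u_{j'}\rangle^2\le d|R|(\kappa+\mu M').$$

The Cauchy–Schwarz inequality, applied to the nonzero eigenvalues of all the $\mathbf G_v$, gives

$$\sum_v\operatorname{rank}\mathbf G_v\ge\frac{(d|R|)^2}{\sum_v\|\mathbf G_v\|_F^2}\ge\frac{d|R|}{\kappa+\mu M'} .$$

Since $\operatorname{rank}\mathbf G_v\le\operatorname{rank}\{\mathbf f_j:j\in S_v\}$, letting $M'\to M$ finishes the proof. ∎

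### D. Proof of Lemma 4

The function $\Delta$ is monotone under inclusion. A uniformly random set of size at most $s$ extends to a uniformly random $s$-set, so it has $\Delta=0$ with probability at least $1-\gamma$. In particular $\mathbb P(\Delta(T)\ge1)\le\gamma$.

Let $\mathbb P_\beta$ include each worker independently with probability $\beta$, and put $\theta_0=(1-\eta)\theta$. A binomial variable with integer mean has that mean as a median [21]. Together with monotonicity, this gives for every $y\ge1$

$$\mathbb P_\theta(\Delta=0)\ge\tfrac14,\qquad \mathbb P(\Delta(T)\ge y)\le2\pi_y,\quad\text{where }\pi_y=\mathbb P_{\theta_0}(\Delta\ge y).$$

Assume $\pi_y>0$. Let $X$ have law $\mathbb P_{\theta_0}(\cdot\mid\Delta\ge y)$ and let $Y$ have law $\mathbb P_\theta(\cdot\mid\Delta=0)$. Under any coupling, $|X\setminus Y|\ge\Delta(X)\ge y$.

Reveal both sets one worker at a time. Let $\alpha_i$ be the conditional probability of $i\in X$ given the earlier part of $X$, and define $\beta_i$ likewise for $Y$. Using the same uniform random number for both decisions gives

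$$y\le\sum_i\mathbb E(\alpha_i-\beta_i)_+\le\sum_i\mathbb E\big[(\alpha_i-\theta_1)_++(\theta_1-\beta_i)_+\big],\qquad\theta_1=\frac{\theta_0+\theta}2 .$$

The binary divergence satisfies $\mathrm{KL}(\alpha\|\beta)\ge(\alpha-\beta)^2/(2\max\{\alpha,\beta\})$. Consequently

$$(\alpha-\theta_1)_+\le\frac4\eta\mathrm{KL}(\alpha\|\theta_0),\qquad(\theta_1-\beta)_+\le\frac4\eta\mathrm{KL}(\beta\|\theta).$$

By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(\alpha_i\|\theta_0)=\ln(1/\pi_y)$ and $\sum_i\mathbb E\,\mathrm{KL}(\beta_i\|\theta)\le\ln4$. Hence $\pi_y\le4e^{-\eta y/4}$, and

$$\mathbb E\,\Delta(T)\le\int_0^\infty\min\{\gamma,\,8e^{-\eta y/4}\}\,dy=\frac{4\gamma}\eta\ln\frac{8e}\gamma .\qquad∎$$

### E. Proof of Theorems 1 and 2

If $I\in\mathcal I$ and $\mathbf B\in\mathcal K_I$, differentiating (1) gives $\mathbf B\mathbf x=0$ for an open set of $\mathbf x$. So $\mathcal K_I=0$, which proves $W\ge1$.

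**A counting inequality.** The errors in Lemma 1 and in (2) accumulate once per set $J$, so we apply them to groups of workers. Fix positive integers $h,\sigma,M$ with $\sigma h\le s$. Apply a uniformly random permutation to a fixed partition of $[m]$ into $g=\lceil m/h\rceil$ groups of size at most $h$. Let $w_j$ be the number of groups $J$ with $j\in R_J$. By (2), every such partition satisfies

$$\frac1r\sum_jw_j\le(\kappa+\mu M)\Big(W+\frac gd\Big).\tag{5}$$

Choose $\sigma$ of the groups uniformly at random and let $T$ be their union. If row $j$ lies in no $R_J$ of an unchosen group, then $\mathbf e_j\in\bigcap U_J'$, the intersection being over the unchosen groups. Given the partition, this happens with probability $\binom\sigma{w_j}/\binom g{w_j}$, which is nonincreasing in $w_j$.

The natural map $\bigcap U_J'\to\bigoplus U_J'/U_J$ has kernel $\bigcap U_J$. Hence $\dim\bigcap U_J'\le\dim\bigcap U_J+gr/M$. Applying Lemma 1 and taking expectations,

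$$\mathbb E\,\frac1r\sum_j\binom\sigma{w_j}\Big/\binom g{w_j}\ \le\ g\Big(\varepsilon+\frac1M\Big)+\frac{\mathbb E\,\Delta(T)}n .\tag{6}$$

**Theorem 2.** Take $h=1$ and $\sigma=s$. Then $g=m$ and $\Delta(T)=0$, so the right side of (6) is $m/M$. A row with $w_j\le s$ contributes at least $1/\binom ms$ to the sum. Such rows therefore form a fraction at most $\frac mM\binom ms$, and (5) gives the stated inequality. For the last assertion take $M=\lceil p^{-1/2}\rceil$.

**Theorem 1.** The inequality is trivial unless $16\le\ell\le s/8$, so assume this. Put $\zeta=\theta^\ell$. Then $\mu$, $\varepsilon$ and $\gamma/n$ are all at most $\zeta$, and $\zeta\le2^{-\ell}$. Choose

$$M=\Big\lfloor\frac1{\ell\zeta}\Big\rfloor,\qquad h=\Big\lceil\frac s{\ell^2}\Big\rceil,\qquad\sigma=\Big\lfloor\frac{(1-1/\ell)s}h\Big\rfloor .$$

These are positive integers, and $\mu M\le1/\ell$, $\,1/M\le2\ell\zeta$ and $g\le2\ell^2/\theta$.

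We first bound the right side of (6). Its first term is at most $6\ell^3\zeta/\theta$. Given its size, $T$ is uniform, and $|T|\le(1-1/\ell)s$. Lemma 4 with $\eta=1/\ell$ bounds the second term by

$$4\ell\,\frac\gamma n\ln\frac{8e}\gamma\ \le\ 4\ell\zeta\ln\frac{8e}\zeta\ \le\ 4\ell\zeta\Big(4+\frac\ell\theta\Big)\ \le\ \frac{\ell^3\zeta}\theta .$$

The first step uses $\gamma/n\le\zeta$ if $\gamma\ge\zeta$, and the monotonicity of $x\ln(8e/x)$ on $(0,1]$ otherwise. So the right side of (6) is at most $7\ell^3\theta^{\ell-1}$.

For the left side, let $\omega=\lceil\kappa(1+1/\ell)(W+1)\rceil$. Since $g\le m\le d$, (5) shows that the mean of the $w_j$ is at most $\omega$. By Markov's inequality, at least a fraction $1/(\omega+1)$ of the rows have $w_j\le\omega$. We claim that

$$\omega\ge\ell-4\log_2\ell-4\ell^2/s-13.\tag{7}$$

We may assume $\omega\le\ell$. Then

$$(\sigma-\omega)h\ge(1-1/\ell)s-(\ell+1)h\ge s\,(1-3/\ell-2\ell/s),\qquad gh\le m(1+1/\ell).$$

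Hence $(\sigma-\omega)/g\ge\theta(1-\alpha)$, where $\alpha=4/\ell+2\ell/s\le1/2$. Because $1-\alpha\ge4^{-\alpha}$ in this range, the left side of (6) is at least

$$\frac1{\omega+1}\Big(\frac{\sigma-\omega}g\Big)^\omega\ge\frac{\theta^\omega}{2\ell}\,4^{-4-2\ell^2/s}.$$

Comparing the two sides gives

$$(1/\theta)^{\ell-1-\omega}\le2^{12}\,\ell^4\,2^{4\ell^2/s},$$

and (7) follows from $1/\theta\ge2$.

Finally, $\kappa(1+1/\ell)(W+1)\ge\omega-1\ge X$, where $X=\ell-4\log_2\ell-4\ell^2/s-14$. Since $X\le\ell$, we have $X/(1+1/\ell)\ge X-1$. Thus $\kappa(W+1)\ge X-1$, which implies the theorem. ∎

### F. Proof of Lemma 5

The fractional distribution shows that any $c$ of the blocks are involved in at least $c$ slots. By Hall's theorem they can be matched to distinct slots. The corresponding minor is then a nonzero polynomial in the coefficients. There are finitely many straggler sets, so one real choice of coefficients makes all these minors nonzero. ∎

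### G. Proof of Theorem 3 and Corollary 1

Every value of $Q$ divides $(m!)^4$. Responses shorter than $r/n$ are padded with zeros. Let $B=L+\log_2(L+5)+5$. If $s+1\le B$, use the $(s+1)$-subset code.

Otherwise put $w_0=\lceil L\rceil+2$. Then

$$\theta^{w_0}\le\tfrac14(p+\varepsilon+\gamma/n)\le\max\{p,\varepsilon,\gamma/n\}.$$

- If $p$ attains the maximum, use the dense completion with $w=w_0$. Its load is at most $L+5\le B$.
- If $\varepsilon$ attains the maximum, use the packed completion with $w=w_0$. Its load is at most $L+7\le B$.
- If $\gamma/n$ attains the maximum, then $\varepsilon<1/n$, so $k=n$ and $m\le2n$. Take $u=w_0+1$ and $w=\lceil\log_2(u+1)\rceil$. Then $m\theta^u\le\gamma$ and $q\le2^{-w}\le1/(u+1)$. The cyclic completion has load at most $u+w\le B$.

In each case the integers $w$ and $u$ are at most $B<s+1$, as the constructions require. By symmetry all workers store the same amount. This proves Theorem 3.

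For Corollary 1, note that $L(2p)\ge L-1$. When $L\ge2$, Theorem 1 with $\kappa=1$ and $\ell=L-1$ gives the explicit lower bound in (i). When $L<2$ that bound is trivial.

For the order of $W^*$ in (i) and (ii), take $\ell=\min\{L-1,s/16\}$. If $\ell\ge1$, Theorem 1 gives

$$\kappa(W^*+1)\ge\ell/2-4\log_2\ell-15 .$$

This yields $W^*=\Omega(\ell/\kappa)$ once $\ell$ exceeds an absolute constant. For smaller $\ell$, the quantity $\min\{s+1,L+1\}$ is bounded and $W^*\ge1$ suffices. ∎

### H. Proof of Theorem 4

**Lower bound.** Move every operation with no dependence on $\mathbf x$ into the preprocessing, and discard stored numbers that are no longer used. Each remaining operation has at most one stored operand. At most $r/n$ further stored numbers per worker are returned directly. A strategy with $C$ operations thus gives one that stores at most $C+mr/n$ numbers.

**Upper bound.** In the strategies of Theorem 3, each stored number takes part in one multiplication and at most one addition. Forming the slots costs $O(Qr)$ operations in total, which is $o(N)$ because $d=pt\to\infty$. For a given straggler set, decoding applies a fixed matrix with $Q$ rows and $O(Q)$ columns to blocks of length $r/Q$. It also costs $O(Qr)=O_m(r)$.

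It remains to compute the second factors in (3). Each depends only on the column tuple $(v(1,j,e),\dots,v(K,j,e))$ and costs at most $2K$ operations. We order the entries of the rows so that few distinct tuples occur.

Call the $K$ rows with index $j$ a *bundle*. We list entries in rounds, keeping the number $d_j$ of unlisted entries equal across the rows of each bundle. A tuple $(v_1,\dots,v_K)$ *fits* bundle $j$ if, for every $a$, row $(a,j)$ has an unlisted entry in column $v_a$. A uniformly random tuple fits with probability $(d_j/t)^K$.

Fix $\delta\in(0,1)$. While the mean of the $d_j$ is at least $\delta d$, convexity shows that some tuple fits at least $(\delta p)^Kr/K$ bundles. List that tuple next in every bundle it fits. There are $N/K$ pairs $(j,e)$ in all, so there are at most $d(\delta p)^{-K}$ such rounds. Fewer than $\delta N/K$ pairs then remain, and we fill them arbitrarily.

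Each worker computes each distinct second factor once, using at most

$$2K\Big(d(\delta p)^{-K}+\frac{\delta N}K\Big)=2N\Big(\frac{K}{r(\delta p)^K}+\delta\Big)$$

operations. With $\delta=r^{-1/(K+1)}$, this is $o(N)$ for fixed $m$ and $p$. ∎
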